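# How large must the blocks be? Block dynamics for colourings of $G(n,d/n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block dynamics for the $k$-colourings of $G(n,d/n)$ avoids the slowdown caused by high degree vertices by hiding them inside blocks. We ask how large these blocks have to be. For large $d$ and $k\ge(1+\epsilon)d$, the critical size is $(\ln n)^{\beta+o(1)}$, where
$$\beta=\frac{2\ln(k-1)}{2\ln(k-1)-\ln d}.$$
For $x>\beta$, there is a partition into blocks of size at most $(\ln n)^x$ whose dynamics mixes in $O(n\ln n)$ steps. For $1<x<\beta$, the best such partition has mixing time $n\exp\big((\ln n)^{(\beta-x)/(\beta-1)+o(1)}\big)$. So the blocks must be polynomially larger than the maximum degree, and the exponent is determined by the Kesten–Stigum parameter $d/(k-1)^2$.

## 1 Introduction

*Throughout, $G=G(n,d/n)$ is the Erdős–Rényi random graph and $\mu$ is the uniform distribution over its proper $k$-colourings. The numbers $d$ and $k$ are fixed, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$.*

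The maximum degree of $G$ is of order $\ln n/\ln\ln n$. A vertex of such degree almost always sees every other colour in its neighbourhood. For this reason single site Glauber dynamics needs $n^{1+\Omega(1/\ln\ln n)}$ steps to mix [15]. The standard remedy, due to Dyer, Flaxman, Frieze and Vigoda [6], is to recolour each such vertex together with a buffer around it.

Efthymiou [7] built the buffers from a weighting of the paths of $G$. He obtained a partition of the vertices whose block dynamics mixes in $O(n\ln n)$ steps for $k\ge\frac{11}2d$. Efthymiou, Hayes, Štefankovič and Vigoda [8] extended this to $k>1.7632\ldots d$, with blocks of size at most $n^{1/(\ln d)^2}$.

Later work reduces the number of colours. Li and Yang [13] prove polynomial mixing of Glauber dynamics for $k\ge(1+\epsilon)d$. Schiller [17] reaches $k\ge d+d^{1/2+\epsilon}$, with a constant spectral gap for a continuous time block dynamics and mixing time $n^{2+o_d(1)}$ for Glauber dynamics. Galanis and Zhang [10] sample with $d/\ln d$ colours in time $n^{8/5}$, by inserting the edges one at a time.

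In these works the size of the blocks is a by-product of the analysis. Here it is the object of study: *which block size is needed for $O(n\ln n)$ mixing, and what is the cost of using smaller blocks?* One might guess that it is enough for a block to hold the largest star. We show that for $k=\Theta(d)$ and large $d$, roughly the square of that size is necessary and sufficient. We also determine the trade-off below the critical size.

We know of no earlier result on this question. The bound $O(n\ln n)$ also appears to be new for $(1+\epsilon)d\le k\le1.76d$, even for the large blocks of [7, 8, 17].

**Notation.** Let $\theta=1/(k-1)$, so that $d\theta^2=d^{-1/(\beta-1)}$. We write $N_j(K)$ for the set of points within distance $j$ of $K$. The constants $C,c>0$ and those in $O(\cdot)$ may depend on the fixed parameters but not on $n$.

For $f\ge0$ let $\mathrm{Ent}f=\mu(f\ln f)-\mu(f)\ln\mu(f)$. Let $\mu_Af$ be the conditional expectation of $f$ given the colours outside $A$. Let $\mathrm{Ent}_Af=\mathrm{Ent}f-\mathrm{Ent}(\mu_Af)$ be the expected conditional entropy. It is increasing in $A$ and subadditive over mutually non-adjacent sets. Relative entropy is $\mathrm{KL}$, and total variation distance is $\|\cdot\|$.

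### 1.1 The Algorithm

`SetUp:` Choose a partition $\mathcal B$ of $V(G)$ into blocks, and an initial proper colouring.

`Markov Chain:` In each step, pick $B\in\mathcal B$ uniformly at random and resample its colours from $\mu$, conditional on the colours outside $B$.

Let $\tau_{\mathcal B}(\mathtt{err})$ be the number of steps needed to come within total variation distance $\mathtt{err}$ of $\mu$ from the worst initial colouring. Define
$$\tau^*(b)=\min\{\tau_{\mathcal B}(1/4):\text{ every block of }\mathcal B\text{ has at most }b\text{ vertices}\}.$$
The partition may depend on $G$ in any way, and its blocks need not be connected.

**Theorem 1.** *Fix $\epsilon\in(0,1]$, $d\ge d_0(\epsilon)$, $k\ge(1+\epsilon)d$ and $x>0$. W.h.p. the following hold.*

(a) *If $x>\beta$, there is a partition $\mathcal B$ into blocks of size at most $(\ln n)^x$, each a tree with at most one extra edge, such that $\tau_{\mathcal B}(\mathtt{err})=O(n\ln(n/\mathtt{err}))$.*

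(b) *If $1<x<\beta$, then*
$$\tau^*\big((\ln n)^x\big)=n\exp\Big((\ln n)^{\frac{\beta-x}{\beta-1}+o(1)}\Big).$$

(c) *If $x\le1$, then $\tau^*((\ln n)^x)\ge n\exp\big((\ln n)^{1-o(1)}\big)$.*

We do not determine the lower order factors at $x=\beta$. The assumptions on $\epsilon,d,k$ remain in force for the rest of the paper.

### 1.2 Analysis of the algorithm

Our partitions $\mathcal B_r$ are indexed by an integer $r=r(n)$ with $1\le r=O(\ln\ln n)$.

**Theorem 2.** *W.h.p. $\mathcal B_r$ can be computed in polynomial time, and each of its blocks is a tree with at most one extra edge on at most $d^r(\ln n)^{1+o(1)}$ vertices.*

**Theorem 3.** *W.h.p., for every $f\ge0$,*
$$\mathrm{Ent}f\le C_r\sum_{B\in\mathcal B_r}\mathrm{Ent}_Bf,\qquad C_r=C\exp\big((d\theta^2)^r(\ln n)^{1+o(1)}\big).$$

**Theorem 4.** *Let $\Delta=\lfloor\ln n/(2\ln\ln n)\rfloor$. W.h.p., for every $b\ge1$,*
$$\tau^*(b)\ge\frac{cn}{b}\exp\Big(c\min\big\{\Delta,\ (\Delta^\beta/b)^{1/(\beta-1)}\big\}\Big).$$

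These theorems are proved in Sections 3, 4 and 7, respectively. They imply Theorem 1 as follows.

By Theorem 3 and convexity, each step multiplies the relative entropy to $\mu$ by at most $1-1/(C_r|\mathcal B_r|)$. The initial relative entropy is at most $n\ln k$. Pinsker's inequality then gives $\tau_{\mathcal B_r}(\mathtt{err})=O(C_r\,n\ln(n/\mathtt{err}))$.

For $x>1$, Theorem 2 lets us take $d^r=(\ln n)^{x-1-o(1)}$. Then
$$(d\theta^2)^r\ln n=(\ln n)^{\frac{\beta-x}{\beta-1}+o(1)}.$$
This gives (a) and the upper bound in (b). Theorem 4 gives the lower bounds.

## 2 Block size – Proof techniques

We first explain the exponent informally. Put a vertex of degree about $\ln n$ at the centre of a ball of radius $r$. The ball has about $d^r\ln n$ boundary vertices, and each has influence about $\theta^r$ on the centre.

A worst case analysis, such as path coupling, adds these influences. In equilibrium they have random signs, so it is their squares that add. The centre should therefore become free when $(d\theta^2)^r\ln n\approx1$. At that radius the ball has size $(\ln n)^\beta$.

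Stars are not the only obstruction, and for the upper bound we must handle every atypical piece of $G$ at the exact rate $\theta$. We work at two scales. Mild irregularities get worst case buffers of radius $o(\ln\ln n)$, which do not affect the exponent. Severe ones are grouped into *cores* of size at most $(\ln n)^{1+o(1)}$. Around a core the tree recursion is almost linear, and there we can add squares.

**The weighting schema.** Let
$$D=\frac k{1+\epsilon/2},\qquad\lambda=\sqrt{D/k},\qquad\zeta=k^{-1/2},\qquad L=\frac{\ln n}{100\ln d}.$$
Obtain $G'$ from $G$ by contracting each cycle of length at most $L$ to a *cycle node*. We call the vertices of $G'$ *nodes*. The colour of a cycle node is a proper colouring of its cycle. Distances refer to $G'$, except in Sections 7 and 8.1.

A node is a *hub* if it is a cycle node or has degree greater than $D$. Otherwise it is *light*. Following the idea of [7], put
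$$w(u)=\begin{cases}0&u\text{ light},\\(\ln\ln n)^2&u\text{ a cycle node},\\k^{-2/3}\deg(u)&u\text{ any other hub},\end{cases}\qquad W(u)=\lambda^{1-w(u)/2}.$$
Write $w(K)=\sum_{u\in K}w(u)$. A path $P$ with $|P|$ nodes is *heavy* if $w(P)\ge|P|$.

**Lemma 1.** *W.h.p. the following hold.*

(a) *The contracted cycles are chordless and at mutual distance at least $8L$. The graph $G'$ is simple and has girth greater than $L$.*

(b) *$|N_j(K)|\le Cd^j(|K|+\ln n)$ for all connected $K$ and all $j\le L$.*

(c) *$w(K)\le\zeta(|K|+\ln n)$ for all connected $K$.*

The proof appears in Section 8.1. We assume these properties from now on. For large $d$, every hub has $W(u)\ge\max\{1,k^2\deg(u)\}$. Moreover,
$$\deg(u)\le kW(u)\ \text{ for all }u,\qquad\prod_{u\in P}W(u)\le\lambda^{|P|/2}\ \text{ if }P\text{ is not heavy}.\tag{1}$$

**Messages.** A *tree instance* is a rooted subtree of $G'$ or $G$ whose root is not a cycle node. Some edges leaving it may lead to *pinned* leaves, which have fixed colours. We always assume that a proper colouring exists.

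The *message* $m_u$ is the marginal of $u$ in the uniform colouring of the subtree rooted at $u$. For a cycle node it is the marginal of the vertex adjacent to the parent. Other unpinned nodes satisfy
$$m_v(a)\propto\prod_{u\text{ child of }v}(1-m_u(a)).$$
For distributions with a common support, let $d_H(m,m')$ be the oscillation of $\ln(m/m')$. Balls of $d_H$ are convex, so bounds on $d_H$ pass to mixtures. Since $1-m(a)=\sum_{c\ne a}m(c)$, we have
$$d_H(m_v,m_v')\le\sum_{u\text{ child of }v}d_H(m_u,m_u').\tag{2}$$

**Lemma 2.** *Consider a tree instance in which no heavy path with exactly $\ell$ nodes starts at the root $v$.*

(a) *If $\ell\ge2$, any two feasible colourings of the nodes at depth $\ell$ give root marginals within $d_H$-distance $4k\lambda^{\ell/2}$.*

(b) *For all colours $a,c$ we have $\sum_y|\mathrm{Cov}(\mathbf 1_{\sigma_v=a},\mathbf 1_{\sigma_y=c})|\le k\lambda^{\ell/2}$, where $y$ ranges over the light nodes at depth $\ell$.*

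The proof appears in Section 8.2.

We also use the following consequence of $D\le k-2$ and greedy colouring.

**(F)** Let $J$ be a set of light nodes, and fix the colours outside $J$. Every proper partial colouring of $J$ that is compatible with them has conditional probability at least $k^{-|J|}$. The compatible colourings of $J$ are connected by single site moves.

## 3 Block Creation & Proof of Theorem 2

Let
$$R_0=\lfloor k^{1/4}\rfloor,\qquad h=\lceil(\ln\ln n)^{3/4}\rceil,\qquad R=\lfloor(\ln\ln n)^{17/16}\rfloor,\qquad M=h^{3/2}.$$
Thus $h\ll\ln\ln n\ll R\ll M\ll h^2$.

**Definition 1.** A node is *active* if it lies within distance $R_0+1$ of a hub. Let $\rho(v)$ be the least $\rho\ge R_0$ such that no heavy path with exactly $\rho$ nodes starts at $v$. If this exceeds $h$, put $\rho(v)=h$ instead.

**Definition 2.** A node $v$ is *singular* if $N_h(v)$ contains a connected set $F\ni v$ with $w(F)\ge\max\{M,|F|-1\}$. Take the union of all singular nodes and all paths of length at most $R$ between them. Its components are the *cores*.

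Inactive nodes have $\rho(v)=R_0$. Every node within distance $h$ of a cycle node is singular. A singular node within distance $R/2$ of a core belongs to that core.

`BlockCreation`$(G,r)$

1. Compute $G'$, the active nodes, their radii and the cores.
2. Let $V_1$ be the union of the sets $N_{\rho(v)}(v)$ over active $v$ and the sets $N_{r+h}(K)$ over cores $K$.
3. Let $V_2=N_1(V_1)$.
4. Return the partition $\mathcal B_r$ into the components of $V_2$ and the single nodes outside $V_2$.

The next lemma, proved in Section 8.3, describes the non-singular nodes.

**Lemma 3.** *Let $v$ be non-singular.*

(a) *For $i\le h$, at most $4kM\cdot k^i$ nodes are at distance $i$ from $v$.*

(b) *Root $N_h(v)$ at $v$, and possibly delete one branch at $v$. Every feasible colouring of depth $h$ gives a root marginal within $d_H$-distance $h^{-2}$ of uniform.*

Call a ball $N_\rho(v)$ with $\rho\ge1$ *charged* if it contains a connected set $F\ni v$ with $\rho+|F|\le10w(F)$. We call $F$ its *witness*. The following balls are charged.

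- $N_{|P|}(v)$, if a heavy path $P$ starts at $v$.
- $N_R(v)$, if $v$ is singular.
- $N_{\rho(v)+1}(v)$, if $v$ is active. When $\rho(v)>R_0$ the witness is a heavy path with $\rho(v)-1$ nodes. Otherwise it is a shortest path to a hub, which has weight at least $k^{1/3}/2$.

Let $V_3$ be the union of all charged balls, and let $U$ be its complement. Then $V_2\subseteq V_3$, because $r+h+1\le R/2$. No heavy path starts in $U$, so every node within distance two of $U$ is light. Put $\ell_0=\lceil280\zeta\ln n\rceil$. For large $d$ we have $\ell_0\le L/100$.

**Lemma 4.**

(a) *A path with at most $L/2$ nodes has at most $\ell_0$ nodes in $V_3$.*

(b) *Let $A$ be connected and $\emptyset\ne A_0\subseteq A$. Suppose $A\setminus A_0$ is covered by charged balls of radius at most $\rho\le R$. Then $A\subseteq N_{10\rho}(\Sigma)$ for some connected $\Sigma$ with $|\Sigma|\le C(\rho|A_0|+\ln n)$.*

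(c) *If $A$ is connected and $|A\setminus V_2|\le\ln n$, then all cores contained in $A$ lie in one connected set of size $e^{O(h)}\ln n$.*

The proof appears in Section 8.4.

### 3.1 Proof of Theorem 2

By Lemmas 1(a) and 4(a), every component of $V_3$ is a tree with at most one cycle node. So in $G$ each block is a tree with at most one extra edge. We also obtain an initial colouring: use three colours on $V_3$ and colour $U$ greedily.

Let $A$ be a component of $V_2$. Let $A_0$ be the union of $N_{r+h+1}(K)$ over the cores $K\subseteq A$, or a single node of $A$ if there is no such core. Lemmas 4(c) and 1(b) give $|A_0|\le d^re^{O(h)}\ln n$.

The rest of $A$ is covered by charged balls of radius at most $h+1$. Lemmas 4(b) and 1(b) therefore give
$$|A|\le d^re^{O(h)}\ln n=d^r(\ln n)^{1+o(1)}.$$
Expanding a cycle node adds at most $L$ vertices.

Singularity can be tested by dynamic programming on the tree $N_h(v)$. The other steps of `BlockCreation` are graph searches. The theorem follows.

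## 4 Convergence & Rapid Mixing – Proof of Theorem 3

Call $\Lambda\supseteq V_1$ *admissible* if it contains no path with $\lfloor L/2\rfloor$ nodes. An admissible set induces a forest in $G'$. The set $V_2$ is admissible.

**Proposition 1.** *W.h.p., every $f\ge0$ satisfies $\mathrm{Ent}f\le C\max_\Lambda\mathrm{Ent}_\Lambda f$, where $\Lambda$ ranges over the admissible sets.*

**Proposition 2.** *Let $\Lambda$ be admissible, and condition $\mu$ on any feasible colouring outside $\Lambda$. Under this measure, every $f\ge0$ that does not depend on the colours in $V_1$ satisfies*
$$\mathrm{Ent}f\le C_*\sum_{u\in\Lambda\setminus V_1}\mathrm{Ent}_uf,\qquad C_*=C\exp\big((d\theta^2)^re^{O(h)}\ln n\big).$$

The proofs appear in Sections 5 and 6. We also need a lemma about two random variables, proved in Section 8.5.

**Lemma 5.** *Let $\nu\ll\pi$ be laws of a pair $(X,Y)$ on a finite set. Put*
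$$\mathsf e=\mathrm{KL}(\nu_X\|\pi_X),\qquad\mathsf a=\mathbb E_\nu\mathrm{KL}(\nu_{X|Y}\|\pi_{X|Y}),\qquad\mathsf b=\mathbb E_\nu\mathrm{KL}(\nu_{Y|X}\|\pi_{Y|X}).$$

(a) *Let $\varphi$ be the density of $\pi$ with respect to $\pi_X\otimes\pi_Y$. If $0<\gamma\le1/2$ and $\|\varphi-1\|_{L^{1+1/\gamma}(\pi_X\otimes\pi_Y)}\le\gamma$, then $\mathsf e\le2\mathsf a+2\gamma\mathsf b$.*

(b) *Suppose $\|\pi_{Y|x}-\pi_{Y|x'}\|\le1-s$ for all $x,x'$, and every positive value of $\pi_X$ is at least $\pi_*$. Then $\mathsf e\le\frac2s\big(2+\ln\frac1{\pi_*}\big)(\mathsf a+\mathsf b)$.*

We repeatedly use the following consequence of convexity.

**(C)** An expected conditional relative entropy can only increase if we condition on further variables that do not affect the reference conditional law.

The argument below is of the "sweeping out" type [18]. Let $\mu(f)=1$, $\nu=f\mu$ and $g=\mu_{V_2}f$, and let $O$ be the complement of $V_2$. Applying the two propositions to $g$ gives
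$$\mathrm{Ent}f=\mathrm{Ent}_{V_2}f+\mathrm{Ent}\,g\le\mathrm{Ent}_{V_2}f+CC_*\sum_{u\in O}\mathrm{Ent}_ug.\tag{3}$$

Fix $u\in O$, and let $J_u\subseteq V_2\setminus V_1$ be its set of neighbours in $V_2$. The nodes of $J_u\cup\{u\}$ are inactive. Condition on $\sigma_{O\setminus u}$, and let $X=\sigma_u$ and $Y=\sigma_{J_u}$.

Let $a,a'$ be possible values of $X$. By (F), with probability at least $k^{-k}$ we have $X=a$ while $Y$ avoids both $a$ and $a'$. For each such value $y$, the pairs $(a,y)$ and $(a',y)$ are equally likely. So Lemma 5(b) applies with $s=\pi_*=k^{-k}$. Averaging over $\nu$ and using (C), we get
$$\mathrm{Ent}_ug\le\mathrm{Ent}_{V_2\cup\{u\}}g\le C\,\mathrm{Ent}_uf+C\,\mathbb E_\nu\mathrm{KL}(\nu_{J_u|O}\|\mu_{J_u|O}).\tag{4}$$
By (F), the positive values of $\mu_{J_u|O}$ are at least $k^{-k^2}$. So the last relative entropy is at most $Ct_u^2$, where $t_u=\|\nu_{J_u|O}-\mu_{J_u|O}\|$.

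Now fix $\sigma_O$. Choose events $E_u$, depending only on $\sigma_{J_u}$, with $\nu(E_u|\sigma_O)-\mu(E_u|\sigma_O)=t_u$. Put $\phi=\sum_ut_u\mathbf 1_{E_u}$ and $T=\sum_ut_u^2$. The function $\phi$ does not depend on $V_1$. Its oscillations $c_y$ in the single coordinates $y$ satisfy $\sum_yc_y^2\le k^2T$.

Apply Proposition 2 with $\Lambda=V_2$ to $e^{s\phi}$, together with Hoeffding's bound $\mathrm{Ent}_ye^{s\phi}\le\frac18s^2c_y^2\,\mathbb Ee^{s\phi}$. Herbst's argument then gives, under $\mu(\cdot|\sigma_O)$,
$$\ln\mathbb Ee^{s(\phi-\mathbb E\phi)}\le C_*k^2s^2T/8.$$
The entropy inequality with $s=4/(C_*k^2)$ yields
$$T\le\tfrac12C_*k^2\,\mathrm{KL}\big(\nu(\cdot|\sigma_O)\,\|\,\mu(\cdot|\sigma_O)\big).$$
Hence $\mathbb E_\nu T\le CC_*\mathrm{Ent}_{V_2}f$. With (3) and (4), this gives
$$\mathrm{Ent}f\le CC_*^2\Big(\mathrm{Ent}_{V_2}f+\sum_{u\in O}\mathrm{Ent}_uf\Big).$$
The theorem follows by subadditivity over the components of $V_2$.

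## 5 Proof of Proposition 1

We use the following result of Chen, Liu and Vigoda [4, Section 2]. Let $\pi$ be a distribution on $[k]^U$. Suppose that under every feasible pinning:

- the support is connected by single site moves;
- the positive one site marginals are at least $b_0$;
- the influence matrix has largest eigenvalue at most $\eta$. Its entries are $\pi(\sigma_u=c\mid\sigma_v=a)-\pi(\sigma_u=c)$ for $u\ne v$, and zero for $u=v$.

Then, for $p\in(0,1)$ and large $|U|$,
$$\mathrm{Ent}F\le C(b_0,\eta,p)\,\mathbb E_S\mathrm{Ent}_SF,\tag{5}$$
where $S$ is a uniformly random subset of $U$ of size $\lceil p|U|\rceil$.

As in [2, 13], we apply this to a marginal of $\mu$, namely the marginal on $U$. The set $U$ contains all isolated vertices, so w.h.p. it is large. Applying (F) to a node of $U$ and its unpinned neighbours gives $b_0=k^{-k}$. It also shows that every proper partial colouring of $U$ is feasible, so the supports are connected.

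It remains to show $\eta=O(1)$. For the full measure $\mu$ the correct order is $\ln n$ [13], so the choice of $U$ matters. We adapt the random order coupling of Chen, Liu, Mani and Moitra [3]. Let
$$\mathcal I=\max\sum_{u\in U\setminus\{v\}}\|\mu_u^{\tau,a}-\mu_u^{\tau,a'}\|.$$
The maximum is over pinnings $\tau$ of subsets of $U$, unpinned nodes $v\in U$, and available colours $a,a'$ for $v$. Row sums give $\eta\le2\mathcal I$.

Fix $v\in U$. Let $\ell_1=\lfloor L/3\rfloor$, and let $T$ be the tree $N_{\ell_1}(v)$. On each path from $v$ in $T$, take the first node of $U$ at depth at least $\ell_0$. Let $\Gamma$ be the set of these nodes. By Lemma 4(a), $\Gamma\subseteq N_{2\ell_0}(v)$, and $\Gamma$ separates $v$ from all nodes at greater distance.

Under any pinning in $U$, the marginals of $v$ in $G'$ and in $T$ are both mixtures over feasible colourings of depth $\ell_1$. By Lemma 2(a), they differ by $O(\lambda^{\ell_1/2})$. Use this with and without an extra pin at $y\in\Gamma$. Since marginals are bounded below,
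$$\big|\mathrm{Cov}^\tau_{G'}(\mathbf 1_{\sigma_v=a},\mathbf 1_{\sigma_y=c})\big|\le C\big|\mathrm{Cov}^\tau_T(\mathbf 1_{\sigma_v=a},\mathbf 1_{\sigma_y=c})\big|+C\lambda^{\ell_1/2}.$$
Lemmas 2(b) and 1(b) now give, for every $\tau$,
$$\sum_{y\in\Gamma}\|\mu_y^{\tau,a}-\mu_y^{\tau,a'}\|\le C\lambda^{\ell_0/2}+Cd^{2\ell_0}\lambda^{\ell_1/2}\ln n\le n^{-c}.\tag{6}$$
The last step uses that $\zeta(\ln d)^2$ is small compared with $\ln(1/\lambda)$.

To couple $\mu^{\tau,a}$ and $\mu^{\tau,a'}$, reveal the unpinned nodes of $\Gamma$ in uniformly random order. Couple each one optimally, and stop at the first disagreement. When $j$ nodes remain, (6) bounds the probability of disagreeing at the next one by $n^{-c}/j$. So a disagreement occurs with probability $o(1)$.

If a disagreement occurs, the two pinnings differ at two non-adjacent nodes. The sum of the conditional marginal distances is then at most $1+2\mathcal I$. If none occurs, the conditional measures agree beyond $\Gamma$. Inside $\Gamma$ they come from a tree instance, so the sum is $O(1)$ by Lemma 2(b). Therefore $\mathcal I\le C+o(1)(1+2\mathcal I)$, and $\mathcal I=O(1)$.

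Apply (5) to $F=\mu_{V_3}f$ with $2p=d^{-1000}$, and add $\mathrm{Ent}_{V_3}f$. The chain rule gives
$$\mathrm{Ent}f\le C\,\mathbb E_S\mathrm{Ent}_{V_3\cup S}f.$$
There are at most $Cnd^\ell\ln n$ paths with $\ell=\lfloor L/2\rfloor$ nodes. By Lemma 4(a), each lies in $V_3\cup S$ with probability at most $(2p)^{\ell/2}$. So $V_3\cup S$ is admissible with probability $1-o(1)$. The other sets $S$ contribute $o(1)\,\mathrm{Ent}f$, which we absorb into the left side. The proposition follows.

## 6 Proof of Proposition 2

In this section $\mu$ denotes the conditioned measure, $\mu(f)=1$ and $\nu=f\mu$. Root each tree of $\Lambda$. A *unit* is a core, or a node of $\Lambda$ that lies in no core. For a core $K$ put $\rho(K)=r+h$.

Order the units so that ancestors come first. The *past* of a unit is the colouring of the earlier units. By the chain rule,
$$\mathrm{Ent}f=\sum_v\mathsf e_v,\qquad\mathsf e_v=\mathbb E_\nu\mathrm{KL}(\nu_{v|\text{past}}\|\mu_{v|\text{past}}).$$
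For a unit $v$ we use the following notation.

- $B_v$ consists of $v$ and its descendants at distance less than $\rho(v)$.
- $Y_v$ is the colouring of its descendants at distance exactly $\rho(v)$.
- $Q_v$ is the set of other units that contain a descendant of $v$ at distance at most $\rho(v)$.

We apply Lemma 5 to $(\sigma_v,Y_v)$ conditionally on the past, and then average. Under $\mu$, a unit depends on its past only through its parent. So data processing, the chain rule and (C) give
$$\mathsf a\le\mathrm{Ent}_{B_v}f,\qquad\mathsf b\le\sum_{u\in Q_v}\mathsf e_u.$$
If $v$ is active or a core, then $B_v\subseteq V_1$ and $\mathrm{Ent}_{B_v}f=0$. We look for numbers $\kappa_v$ such that
$$\mathsf e_v\le2\,\mathrm{Ent}_{B_v}f+\kappa_v\sum_{u\in Q_v}\mathsf e_u.\tag{7}$$

Suppose that $v$ is not a core. If no heavy path with $\rho(v)$ nodes starts at $v$, then Lemmas 2(a) and 5(a) give (7) with $\kappa_v=16k\lambda^{\rho(v)/2}$. Otherwise $v$ is active and non-singular, $\rho(v)=h$, and $N_h(v)\subseteq\Lambda$. Then Lemmas 3(b) and 5(a) give (7) with $\kappa_v=8h^{-2}$.

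For a core $K$, let $S_j(K)$ be its set of descendants at distance $j$, and put
$$I_K=2kM\theta^{2r}|S_r(K)|.$$
Call $K$ *slow* if $I_K>R^{-8}$.

**Lemma 6.** *If a core $K$ is not slow, then (7) holds with $\kappa_K=2R^{-2}$. If $K$ is slow, then (7) holds with some $\kappa_K$ satisfying $\ln(1+2\kappa_K)\le R^9I_K$.*

The proof appears in Section 6.1.

Fix a unit $u$. It has at most one ancestor node at each distance. So the sum of $\kappa_v$ over the units $v$ with $u\in Q_v$, excluding slow cores, is at most
$$\sum_{j\ge1}16k\lambda^{\max\{j,R_0\}/2}+\frac8h+\frac2R\le\frac12.$$
Working from the roots down, define
$$z_u=1+\sum_{v:\,u\in Q_v}\kappa_vz_v.$$
Let $P_u=\prod_K(1+2\kappa_K)$, where $K$ ranges over the slow cores strictly above $u$. Then $z_u\le2P_u$. Indeed, by induction and telescoping,
$$z_u\le1+P_u+\sum_K2\kappa_KP_K=1+P_u+(P_u-1).$$
Multiply (7) by $z_v$ and sum over $v$. After cancellation we obtain
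$$\mathrm{Ent}f\le4\big(\max_uP_u\big)\sum_v\mathrm{Ent}_{B_v}f.\tag{8}$$

Only inactive single nodes $v$ contribute to this sum. For these, $B_v$ consists of at most $k^{R_0}$ light nodes. There are finitely many such list colouring instances, and each is connected under single site moves by (F). Hence $\mathrm{Ent}_{B_v}f\le C\sum_{u\in B_v}\mathrm{Ent}_uf$. Each node lies in at most $R_0$ of these sets. So the sum in (8) is at most $C\sum_{u\in\Lambda\setminus V_1}\mathrm{Ent}_uf$.

To bound $P_u$, apply Lemma 4(c) to the path from $u$ to its root, together with the cores that it meets. These cores lie in a connected set $\Sigma$ of size $e^{O(h)}\ln n$. Their sets $S_r(K)$ are disjoint subsets of $N_r(\Sigma)$. By Lemmas 6 and 1(b),
$$\ln P_u\le2kMR^9\theta^{2r}|N_r(\Sigma)|\le(d\theta^2)^re^{O(h)}\ln n.$$
The proposition follows.

### 6.1 Proof of Lemma 6

Condition on the past. Write $X=\sigma_K$, $Y=Y_K$, $S_j=S_j(K)$, $I=I_K$, $\delta=h^{-2}$ and $\bar\theta=e^\delta\theta$. Since $r=o(h^2)$, we have $\bar\theta^r=(1+o(1))\theta^r$.

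Every $u\in S_1\cup\dots\cup S_r$ is non-singular and has $N_h(u)\subseteq\Lambda$. Let $m_u$ be its message, and let $m_u^Y$ be its message when $Y$ is pinned. By Lemma 3(b) and convexity, both are within $d_H$-distance $\delta$ of uniform. Any $m$ in this ball satisfies $m(a')/(1-m(a))\le\bar\theta$ for all $a,a'$. This has two consequences.

(i) The laws of $\sigma_u$ given two different colours of its parent are within total variation distance $\bar\theta$.

(ii) On this ball, the map $m\mapsto1-m$ contracts $d_H$ by the factor $\bar\theta$. To see this, interpolate by $m_t\propto me^{t\xi}$, which stays in the ball. Then
$$\frac d{dt}\ln(1-m_t(a))=-\frac{m_t(a)}{1-m_t(a)}\big(\xi(a)-\mathbb E_{m_t}\xi\big).$$
The oscillation of the right side is at most $\bar\theta$ times that of $\xi$.

For two values $x,x'$ of $X$, let $\psi(Y)=\ln\big(\mu(Y|x)/\mu(Y|x')\big)$. Write $x(u)$ for the colour that $x$ gives to the vertex of $K$ adjacent to $u\in S_1$. Then
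$$\psi(Y)=\text{const}+\sum_{u\in S_1}\ln\frac{1-m_u^Y(x(u))}{1-m_u^Y(x'(u))}.$$
Changing the part of $Y$ below one node of $S_r$ moves that node's message by at most $2\delta\le1$. By (ii), it changes $\psi$ by at most $\bar\theta^r$.

Under $\mu(\cdot|x')$, reveal the nodes of $S_1,\dots,S_r$ one by one, level by level. Then reveal the parts of $Y$ below the nodes of $S_r$, one part at a time. Consider the Doob martingale of $\psi$.

Suppose $u\in S_{r-i}$ has $n_u$ descendants in $S_r$, where $n_u=1$ if $i=0$. By (i), a disagreement at $u$ can be coupled so that it reaches each of them with probability at most $\bar\theta^i$. So the increment at $u$ has range at most $n_u\bar\theta^{i+r}$. Each of the last $|S_r|$ increments has range at most $\bar\theta^r$.

Iterating Lemma 3(a) gives $n_u\le(4kM)^{\lceil i/h\rceil}k^i$. Hence $n_u\bar\theta^{2i}\le4kM2^{-i}$. On each level we have $\sum_un_u=|S_r|$. So the squared ranges sum to at most $(1+8kM)\bar\theta^{2r}|S_r|\le8I$. Hoeffding's lemma gives
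$$\ln\mathbb E_{x'}e^{t(\psi-\mathbb E_{x'}\psi)}\le t^2I\qquad(t\in\mathbb R).\tag{9}$$
Since $\mathbb E_{x'}e^\psi=1$, the case $t=1$ gives
$$0\le-\mathbb E_{x'}\psi=\mathrm{KL}(\mu_{Y|x'}\|\mu_{Y|x})\le I.\tag{10}$$

Suppose $I\le R^{-8}$, and let $p=1+R^2$. By (9) and (10), under $\mu(\cdot|x')$,
$$\|e^\psi-1\|_p\le\|\psi\|_{2p}\,\|e^{|\psi|}\|_{2p}=O(\sqrt{pI})\le R^{-2}.$$
The expression $\sum_yq(y)\,|\mu(y|x)/q(y)-1|^p$ is convex in $q$. So the same bound holds with $\mu_Y$ in place of $\mu_{Y|x'}$. Thus Lemma 5(a) applies with $\gamma=R^{-2}$.

Suppose instead that $K$ is slow. By (10) and the Bretagnolle–Huber inequality $\|P-Q\|\le1-\frac12e^{-\mathrm{KL}(P\|Q)}$, Lemma 5(b) applies with $s=e^{-I}/2$.

The probability of a feasible $x$ is proportional to $\prod_{u\in S_1}(1-m_u(x(u)))$. Each factor varies with $x$ by a ratio of at most $e^\delta$. By Lemmas 4(c) and 1(b), $K\cup S_1$ has at most $(\ln n)^{1+o(1)}$ vertices. So $\ln(1/\pi_*)\le(\ln n)^2$. Since $\mathsf a=0$, we may take $\kappa_K=C(\ln n)^2e^I$. Then
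$$\ln(1+2\kappa_K)\le I+3\ln\ln n\le R^9I.$$
The lemma follows.

## 7 Slow Mixing – Proof of Theorem 4

We find a vertex whose colour can be read from outside any small block. The estimator is based on the Kesten–Stigum census [11]. The use of reconstruction to bound relaxation from below goes back to [1].

**A typical star.** Each of the first $n^{3/4}$ vertices independently has exactly $\Delta$ neighbours among the remaining vertices with probability $n^{-1/2+o(1)}$. Let $v$ be the first that does. Exploring to depth $2(\ln\ln n)^2$ from $v$ reveals $n^{o(1)}$ vertices. So w.h.p. this neighbourhood can be coupled with a root carrying $\Delta$ independent Poisson$(d)$ Galton–Watson trees, which we call *branches*.

Let $\ell=\lceil(\ln\ln n)^2\rceil$. In a first moment count of descending paths in a branch, the degrees along the path are independent and dominated by $2+\text{Poisson}(d)$. For large $d$ they satisfy $\mathbb Ee^{\sqrt k\,w}\le2$. So the expected number of heavy descending paths with $\ell$ vertices from a given vertex is at most $(2de^{-\sqrt k})^\ell\le e^{-\ell}$. W.h.p. no such path starts in a branch at depth $O(\ln\ln n)$.

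Fix a depth $j=O(\ln\ln n)$, and condition on depth $j+\ell$. By Lemma 2(a) and colour symmetry, each message at depth $j$ is within $4k\lambda^{\ell/2}$ of uniform. There are $(\ln n)^{O(1)}$ such messages. So the marginal of $\mu$ on $N_j(v)$ has density $1+o(1)$ with respect to the uniform colouring of this tree. We call the latter the *free measure*.

**Many branches remain visible.** First let $b\le\Delta^\beta$. Let $r\ge0$ be the least integer with $d^r\ge16b/\Delta$. Call a branch *good* if its generation $r$, denoted $Z$, satisfies
$$|Z|\ge d^r/2,\qquad\sum_{y,y'\in Z}\theta^{\mathrm{dist}(y,y')}\le100d^r.$$
We have $\mathrm{Var}(|Z|/d^r)\le1/(d-1)$. The sum has mean $d^r\sum_{j\le r}(d\theta^2)^j\le2d^r$. So a branch is good with probability at least $0.9$. W.h.p. at least $3\Delta/4$ branches are good, simultaneously for all $O(\ln\ln n)$ relevant values of $r$.

Let $B\ni v$ be any set of at most $b$ vertices. At most $\Delta/4$ branches contain more than $d^r/4$ vertices of $B$. So at least $\Delta/2$ good branches have $|Z\setminus B|\ge d^r/4$.

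**Reading the colour.** Fix one of these branches and two colours $a\ne a'$. Let $P$ and $Q$ be the laws of $\sigma_{Z\setminus B}$ under the free measure, given $\sigma_v=a$ and $\sigma_v=a'$ respectively. Put
$$\Phi=\sum_{y\in Z\setminus B}(\mathbf 1_{\sigma_y=a}-\mathbf 1_{\sigma_y=a'}).$$
The function $\mathbf 1_a-\mathbf 1_{a'}$ is an eigenvector of the colouring channel, with eigenvalue $-\theta$. Hence
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|\ge\theta^{r+1}d^r/2,\qquad\mathbb E_P\Phi^2+\mathbb E_Q\Phi^2\le k\,\mathbb E\Phi^2\le200d^r.$$
Let $\alpha=\sum\sqrt{PQ}$ be the affinity of $P$ and $Q$. By Cauchy–Schwarz,
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|^2\le4(1-\alpha)(\mathbb E_P\Phi^2+\mathbb E_Q\Phi^2).$$
So $1-\alpha\ge c(d\theta^2)^r$.

Given $\sigma_v$, the branches are independent, so their affinities multiply. The maximum likelihood estimate of $\sigma_v$ from the sets $Z\setminus B$ therefore errs, under $\mu$, with probability at most
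$$p_0=2k\exp\big(-c\Delta(d\theta^2)^r\big).$$

**The bottleneck.** Let $B$ be the block of $\mathcal B$ that contains $v$. Updating $B$ does not change the estimate. So if an update changes $\sigma_v$, the estimate is wrong either before or after it. In stationarity, one step therefore changes $\sigma_v$ with probability at most $2p_0/|\mathcal B|\le2p_0b/n$.

The event $\{\sigma_v=1\}$ has probability $1/k$. The bottleneck inequality [12, Chapter 7] gives $\tau_{\mathcal B}(1/4)\ge n/(8kbp_0)$. By the choice of $r$,
$$\Delta(d\theta^2)^r\ge c\min\big\{\Delta,(\Delta^\beta/b)^{1/(\beta-1)}\big\}.$$
For $b>\Delta^\beta$, the same bottleneck with $p_0=1$ suffices. The theorem follows.

## 8 Remaining Proofs

### 8.1 Proof of Lemma 1

A minimal connected graph with more edges than vertices is a path with two extra edges. The expected number of these in $G$ on at most $10L$ vertices is $O(L^3d^{10L}/n)=o(1)$. This gives (a).

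We first prove (b) and (c) for $G$. The expected number of subtrees with $s$ vertices is at most $n(ed)^s$. Condition on the presence of one of them, with vertex set $K$.

The number of vertices at distance $j$ from $K$ is dominated by a sum of $s$ independent copies of $Z_j$. Here $Z_j$ is the size of generation $j$ in a branching process with $\mathrm{Bin}(n,d/n)$ offspring. The function $\phi_j(t)=\ln\mathbb Ee^{tZ_j/d^j}$ satisfies $\phi_j(t)\le d(e^{\phi_{j-1}(t/d)}-1)$. By induction, $\phi_j(t)\le t+t^2$ on $[0,1]$. So this number exceeds $Cd^j(s+\ln n)$ with probability at most $e^{2s-C(s+\ln n)}$. A union bound gives (b) for $G$.

For (c), let $D'$ be the average of $D$ and $k/(1+\epsilon)$. Let $X_v$ count the edges at $v\in K$ that are not in the tree. Since $D'\ge(1+\epsilon/6)d$, some $t=t(\epsilon)>0$ satisfies $\mathbb Ee^{t(X_v-D')_+}\le2$. Each edge affects at most two of the $X_v$. So Finner's generalised Hölder inequality [9] gives
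$$\mathbb E\exp\Big(\frac t2\sum_{v\in K}(X_v-D')_+\Big)\le\prod_{v\in K}\big(\mathbb Ee^{t(X_v-D')_+}\big)^{1/2}\le2^{s/2}.$$
By a union bound, w.h.p. every subtree has $\sum_v(X_v-D')_+\le\frac6t(s\ln d+\ln n)$.

The degrees within the tree sum to less than $2s$. Also, $\deg(v)>D$ implies $\deg(v)\le(\deg(v)-D')/(1-D'/D)$. Hence, for large $d$,
$$w(K)\le O_\epsilon(k^{-2/3})(s\ln d+\ln n)\le\tfrac\zeta4(s+\ln n).$$

Now let $K$ be connected in $G'$. By (a), at most $1+|K|/L$ cycle nodes lie within distance $L$ of $K$. Expand them and join them to $K$. This gives a connected set in $G$ with at most $3|K|+2L$ vertices, whose $j$-neighbourhood covers $N_j(K)$. Both bounds follow, since the cycle nodes add weight at most $(1+|K|/L)(\ln\ln n)^2$.

### 8.2 Proof of Lemma 2

At light nodes we use the square root potential of [3]. We combine it with the path weights of [7].

By the recursion, an unpinned light node has $\max_am_u(a)\le1/(k-D)$. Put $p=2/(k-D)$. Let the messages at some light nodes vary smoothly with a parameter $t$, with all entries at most $p$, and propagate them upwards.

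Let $H_u$ be the oscillation in $a$ of $\frac d{dt}\ln(1-m_u(a))$, over the colours with $m_u(a)<1$. Define
$$s_u=\Big(\sum_a\dot m_u(a)^2/m_u(a)\Big)^{1/2}\ \text{ for light }u,\qquad s_u=k^2H_u\ \text{ for hubs}.$$
Pinned leaves have $s_u=0$. In every case $H_u\le s_u$. For light nodes this follows from $|\dot m_u(a)|\le\sqrt p\,s_u$. We claim that
$$s_v\le W(v)\max_{u\text{ child of }v}s_u.\tag{11}$$

For any node $v$, including a cycle node, each logarithmic derivative of $m_v$ or $1-m_v$ is an average of logarithmic derivatives of the probabilities of colourings of $v$. These have oscillation at most $\sum_uH_u$. So $H_v\le\sum_uH_u$, which proves (11) for hubs.

Let $v$ be light, and let $A$ be its set of unpinned light children. Put $t_a=\sum_{u\in A}m_u(a)$. Let $g(a)$ be the product of $1-m_u(a)$ over the other children, and let $q=\sum_ag(a)$. Then $q\ge k-D+|A|$, so $|A|/q\le\lambda^2$. By Jensen's inequality, the normalising constant $\mathcal Z$ of $m_v$ satisfies
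$$\mathcal Z\ge\sum_ag(a)e^{-t_a/(1-p)}\ge q\,e^{-\lambda^2/(1-p)}.$$
Also $m_v(a)t_a\le t_ae^{-t_a}/\mathcal Z\le1/(e\mathcal Z)$. By Cauchy–Schwarz,
$$\sum_am_v(a)\Big(\sum_{u\in A}\frac{\dot m_u(a)}{1-m_u(a)}\Big)^2\le\frac{\sum_{u\in A}s_u^2}{(1-p)^2e\mathcal Z}\le\frac{\lambda^2e^{\lambda^2/(1-p)-1}}{(1-p)^2}\max_us_u^2.$$

Now $s_v$ is the standard deviation under $m_v$ of $\sum_u\frac d{dt}\ln(1-m_u(a))$. The hub children add at most $\sum_{u\text{ hub}}H_u\le k^{-1}\max_us_u$ to it. The number $\lambda<1$ depends only on $\epsilon$, and $p\to0$ as $k\to\infty$. So (11) holds for large $d$.

By (1), the $d_H$-speed of the root marginal is at most
$$\sum_uH_u\le kW(v)\max_us_u.\tag{12}$$

For (b), tilt the measure by $\exp(t\sum_y\pm\mathbf 1_{\sigma_y=c})$, taking the signs of the covariances. At $t=0$ we have $s_y\le1$, and $\dot m_v(a)$ is the sum to be bounded. Now use (11), (12) and (1).

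For (a), call an unpinned light node above depth $\ell$ a *stop* if it is joined to an unpinned node at depth $\ell$ by a descending path whose interior consists of hubs. Keep only the topmost stops. They separate the root from the unpinned nodes at depth $\ell$. The root is not a stop, because a light node followed by hubs forms a heavy path. By (1), the product of $W$ strictly above a stop is at most $\lambda^{\ell/2-1}$.

The two boundary colourings give each stop two messages $m,m'$. Move from $\sqrt m$ to $\sqrt{m'}$ along the great circle, at constant speed and in unit time. The entries of the message stay at most $p$, and $s_u\le\pi$. The supports of the messages above the stops do not change. Integrating (12) gives the bound $\pi k\lambda^{\ell/2-1}\le4k\lambda^{\ell/2}$.

### 8.3 Proof of Lemma 3

The tree $N_h(v)$ contains no cycle node. Among its connected subsets containing $v$, let $F$ be a largest maximiser of $w(F)-|F|$. Then $w(F)\ge|F|-1$. Since $v$ is non-singular, $w(F)<M$ and $|F|<M+1$.

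So $F$ has at most $3kM$ children outside $F$. We call these *exits*. By maximality, no descending path in $N_h(v)$ from an exit is heavy.

By (1), the product of the degrees along such a path $P$ is at most $k^{|P|}$. The size of a level of a tree is at most the largest product of child counts along a path to that level. This proves (a).

For (b), choose a level $j\in[h/4,h/2]$ that contains at most $5\sqrt h$ nodes of $F$. By Lemma 2(a) and colour symmetry, the message of each exit of depth at most $j$ is within $4k\lambda^{h/4}$ of uniform. Replace these messages by uniform ones. By (2), this moves the root marginal by $O(M\lambda^{h/4})$. Subtrees with uniform messages can be deleted.

What remains is a union of at most $5\sqrt h$ paths from $v$ to level $j$. Each has at most $5\sqrt h$ branching nodes. So each contains $\Omega(\sqrt h)$ consecutive nodes with a single child.

Along such a stretch the recursion is $m\mapsto\theta(1-m)$, which multiplies the deviation from uniform by $-\theta$. So the message at the top of the stretch is within $e^{-\Omega(\sqrt h)}$ of uniform. Apply (2) to the first such stretch on each path. The total distance from uniform is $e^{-\Omega(\sqrt h)}\le h^{-2}$.

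### 8.4 Proof of Lemma 4

By Lemma 1(c), a witness has weight at most $2\zeta\ln n$. So a charged ball $N_\rho(v)$ has $\rho\le20\zeta\ln n$. By the girth bound, a path with at most $L/2$ nodes meets $N_{3\rho}(v)$ in at most $7\rho$ nodes.

**Claim.** *Let $\Sigma$ be connected. Let $X\subseteq\Sigma$ be covered by charged balls $N_\rho(v)$, each satisfying $|X\cap N_{3\rho}(v)|\le7\rho$. Then $|X|\le140\zeta(|\Sigma|+\ln n)$.*

*Proof.* Among the balls that meet $X$, choose disjoint ones greedily in order of decreasing radius. Their triples cover $X$. Let $\Omega$ be the total weight of their witnesses. Then $|X|\le70\Omega$. Joining the witnesses to $\Sigma$ gives a connected set with at most $|\Sigma|+10\Omega$ nodes. By Lemma 1(c), $\Omega\le2\zeta(|\Sigma|+\ln n)$. ◇

For (a), let $\Sigma$ be the path and let $X=\Sigma\cap V_3$.

For (b), let $Z$ be a maximal subset of $A$ whose nodes are at distance more than $10\rho$ from each other and from $A_0$. Then $A\subseteq N_{10\rho}(Z\cup A_0)$. From each $z\in Z$ take a path in $A$ with $\rho$ nodes, and let $X$ be the union of these paths. They avoid $A_0$, and a ball of radius $3\rho$ meets at most one of them.

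Since $A$ is connected, $Z\cup A_0$ can be linked by a spanning tree of paths of length at most $20\rho+1$. This gives a connected $\Sigma\supseteq X\cup A_0$ with $|\Sigma|\le21|X|+21\rho|A_0|$. The Claim then gives $|X|\le\rho|A_0|+\ln n$, which proves (b).

For (c), part (b) with $\rho=R$ gives a connected $\Sigma_1$ of size $O(R\ln n)$ with $A\subseteq N_{10R}(\Sigma_1)$. Let $Z$ be a maximal set of singular nodes of $A$ at mutual distance more than $2h$. Their sets $F$ from Definition 2 are disjoint and have total weight $\Omega\ge M|Z|$.

Joining these sets to $\Sigma_1$ gives a connected $\Sigma_2$ with
$$|\Sigma_2|\le|\Sigma_1|+\Omega+(10R+1)|Z|\le|\Sigma_1|+2\Omega.$$
By Lemma 1(c), $|\Sigma_2|=O(R\ln n)$. The connected set $N_{2h}(\Sigma_2)$ contains all singular nodes of $A$. By Lemma 1(b), it has size $e^{O(h)}\ln n$.

By (a), each core is a tree. Once it is rooted, each of its nodes is singular or has a singular descendant within distance $R$. So its size is at most $R+1$ times its number of singular nodes. Adding the cores contained in $A$ to $N_{2h}(\Sigma_2)$ proves (c).

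### 8.5 Proof of Lemma 5

For (a), let $p=1+\gamma$. We use the inequality of Ricard and Xu [16]: for $1<p\le2$,
$$\|F\|_p^2\ge(\mathbb EF)^2+(p-1)\|F-\mathbb EF\|_p^2.$$
For $F_1=F_1(X)\ge0$ and $F_2=F_2(Y)\ge0$, Hölder's inequality and then Cauchy–Schwarz give
$$\mathbb E_\pi[F_1F_2]\le\mathbb EF_1\,\mathbb EF_2+\gamma\|F_1-\mathbb EF_1\|_p\|F_2-\mathbb EF_2\|_p\le\|F_1\|_p\|F_2\|_p.$$
Take $F_1^p=d\nu_X/d\pi_X$ and $F_2^p=d\nu_Y/d\pi_Y$. The entropy inequality yields
$$\mathsf e+\mathrm{KL}(\nu_Y\|\pi_Y)\le(1+\gamma)\mathrm{KL}(\nu\|\pi).$$
We have $\mathrm{KL}(\nu\|\pi)=\mathsf e+\mathsf b=\mathrm{KL}(\nu_Y\|\pi_Y)+\mathsf a$. So this reads $(1-\gamma)\mathsf e\le\mathsf a+\gamma\mathsf b$, which proves (a).

For (b), the reversible chain $X\to Y\to X$ contracts total variation distance by the factor $1-s$. So the maximal correlation of $X$ and $Y$ is at most $\sqrt{1-s}\le1-s/2$. Hence, for every $g$,
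$$\tfrac s2\mathrm{Var}\,g\le\mathbb E\,\mathrm{Var}(g|X)+\mathbb E\,\mathrm{Var}(g|Y).$$
Take $g=\sqrt{d\nu/d\pi}$. Since $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$ for all $f\ge0$, the right side is at most $\mathsf a+\mathsf b$.

Let $F=d\nu_X/d\pi_X$. The log-Sobolev inequality for independent resampling [5] and Jensen's inequality give
$$\mathsf e=\mathrm{Ent}F\le\big(2+\ln\tfrac1{\pi_*}\big)\mathrm{Var}\sqrt F\le\big(2+\ln\tfrac1{\pi_*}\big)\mathrm{Var}\,g.$$
The lemma follows.
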